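\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathop{\mathbb E}\nolimits}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tw}{\tilde w}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\tq}{\tilde q}

\title{Solving the Structured Subset Polynomials:\\ Higher Moments and Unknown Covariance}
\author{Claude}
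\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum of Squares (SoS) algorithms for mixture models and robust estimation start from a nonconvex system of polynomial inequalities. The system asks for an $\alpha$-fraction of the data whose $t$-th central moments are certifiably bounded, and the algorithms relax it because solving it is presumed intractable. We show that for every fixed power of two $t\ge4$ it can be solved, to any fixed accuracy, in polynomial time. We obtain two main results.
\begin{itemize}
\item \textbf{Structured subsets:} If $\alpha n\gg d^t$ of $n$ arbitrary points in $\R^d$ satisfy a certifiable $t$-th moment bound, we find almost as many points that satisfy it up to a factor $1+\eta$. The bound may be Euclidean, or relative to the subset's own unknown covariance. The running time is $\alpha^{-O(1)}\poly(n,d^t)$, and no separation is assumed.
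\item \textbf{Mixture models with unknown covariances:} For every $\gamma>0$, we cluster in polynomial time a uniform mixture of $k$ Gaussians with arbitrary covariances, provided each component stands $\Omega_\gamma(k^\gamma)$ standard deviations apart from all the others along some direction. Isotropic PCA, the earlier polynomial-time method for this affine-invariant setting, needs about $k^{3/2}$.
\end{itemize}
Both come from one solver for systems of moment inequalities that depend nonlinearly on the mean and covariance. Because it returns true solutions, it turns any identifiability argument for such a system into an algorithm, whether or not the argument is an SoS proof.
\end{abstract}

\section{Introduction}

We give polynomial-time algorithms for two problems.
\begin{enumerate}
\item \textbf{Finding a structured subset:} Some $\alpha n$ of the points $X_1,\dots,X_n\in\R^d$ have $t$-th central moments that are bounded by an SoS certificate. Find a set of about $\alpha n$ points with the same property.
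\item \textbf{Clustering with unknown covariances:} Given samples from a mixture of $k$ Gaussians whose separation is visible only in unknown directions, recover the clusters.
\end{enumerate}

The first problem is the system of \emph{structured subset polynomials} of Hopkins and Li \cite{HL18}. They set aside as computationally difficult both finding a solution and finding a distribution over solutions \cite[Section 2.3]{HL18}. They compute a pseudodistribution instead. To use it they need every solution to be close to a true cluster, and they need a low-degree SoS proof of this. Much of algorithmic robust statistics has followed the same route.

We ask whether the premise is right. \emph{Is it hard to solve the structured subset polynomials?} Checking a candidate is a semidefinite program. The obstacle to search is that moments are centered at the mean of the unknown set and, in the affine-invariant version of Kothari and Steurer \cite{KS17b}, scaled by its covariance. Once these are fixed the fractional problem is convex. But they have $\Theta(d^2)$ parameters, and for small $\alpha$ the data do not determine them: there may be exponentially many solutions, whose means are far apart.

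We show that $O(\log(1/\alpha))$ lucky random choices are enough to find a mean and covariance that work.

\subsection{Results}

\paragraph{Structured subsets}
For a set $S$ of points with mean $\mu_S$, define two forms in indeterminates $u=(u_1,\dots,u_d)$:
\[
\Sigma_S=\frac1{|S|}\sum_{i\in S}\ip{X_i-\mu_S,u}^2,\qquad M_S=\frac1{|S|}\sum_{i\in S}\ip{X_i-\mu_S,u}^t .
\]
Given $A\ge0$ and a positive definite quadratic form $B$, call $S$ \emph{$(A,B)$-bounded} if
\[
(A\,\Sigma_S+B)^{t/2}-M_S\quad\text{is a sum of squares.}
\]
With $A=0$ and $B$ a multiple of $\|u\|^2$, this is the moment constraint of \cite{HL18}. With $B$ exponentially small, it is certifiable hypercontractivity \cite{KS17b}. Large samples from any Gaussian satisfy the latter with $A=O(t)$.

\begin{theorem}\label{thm:subset}
Let $t\ge4$ be a power of two, $A\ge0$ and $0<\eta<1$. There are $E=(2+A)^{O(t^3)}\eta^{-O(t)}$ and a randomized algorithm with the following guarantee. Suppose that $\alpha n\ge E\binom{d+t}t$ and that some set of at least $\alpha n$ points is $(A,B)$-bounded. Then with high probability the algorithm returns a set $S$ that is $((1+\eta)A,(1+\eta)B)$-bounded and has
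\[
\alpha n-\tbinom{d+t}{t}-1\le|S|\le\alpha n .
\]
Its running time is $(2/\alpha)^{E}$ times a polynomial in $d^t$ and the input size.
\end{theorem}

To our knowledge, no constant-factor approximation was known for $t\ge4$ and small $\alpha$. The system in \cite{HL18} leaves room in both the moment bound and the size of the set. When the planted set has that room to spare, our output is an exact $0/1$ solution of the system.

Repeated calls cover almost all of a sample from \emph{any} uniform mixture of $k$ Gaussians by $O(k)$ sets, each with nearly the Gaussian hypercontractivity constant (Corollary~\ref{cor:cover}). This takes polynomial time, although learning such a mixture has statistical query complexity $d^{\Omega(k)}$ \cite{DKS17}.

Theorem~\ref{thm:subset} is a special case of our main result, Theorem~\ref{thm:main}. That theorem handles any fixed collection of certifiable upper and lower bounds on even central moments, with coefficients polynomial in the unknown covariance.

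\paragraph{Mixture models}
Call component $j$ of a mixture \emph{$\Delta$-exposed} if some affine function $a_j:\R^d\to\R$ has variance at most $1$ under every component, mean at least $\Delta$ under component $j$, and mean in $[-1,1]$ under every other component. This condition is affine invariant, and it restricts the covariances in only one direction per component.

\begin{theorem}[Informal, see Theorem~\ref{thm:mix}]\label{thm:mix-intro}
Fix $\gamma>0$. A uniform mixture of $k$ Gaussians with arbitrary covariances, all of whose components are $\Omega_\gamma(k^\gamma)$-exposed, can be clustered to accuracy $99\%$ with $\poly(d,k)$ samples and time. An adversary may add an $\Omega_\gamma(1/k)$-fraction of outliers.
\end{theorem}

The identifiability argument behind this theorem uses a compactness argument, tail bounds and a case analysis. We never have to express it in the SoS proof system.

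Our exponents are very large, and we do not speed up the estimation algorithms of \cite{HL18}. Theorem~\ref{thm:mix-intro} is incomparable with their mixture theorem, which allows any arrangement of separated means but needs a known bound on the covariances.

\subsection{Related work}

\paragraph{SoS algorithms}
Certifiable moment bounds were introduced to robust estimation and clustering in \cite{HL18,KS17a,KS17b}, and the degree of the relaxations was reduced in \cite{ST21}. Such bounds hold for all sub-Gaussian \cite{DHPT24} and log-concave \cite{Sto26} distributions. These works use the bounds to estimate parameters. For small $\alpha$, they do not produce a set that satisfies the bound unless the clusters are separated.

\paragraph{Solving the nonconvex problem}
The closest earlier work concerns second moments. When $\alpha>2/3$, first-order methods approximately minimize the top eigenvalue of the covariance over reweightings, and below this threshold there are bad stationary points \cite{ZJS22,ORT26}. For small $\alpha$, the multifilter of Diakonikolas, Kane and Kongsgaard \cite{DKK20} finds sets whose variance is too large by a factor $O(\log^2(1/\alpha))$. Diakonikolas, Kane, Lee and Pittas \cite{DKLP23} avoid the nonconvexity by passing to a Ky Fan norm. With no lower bound on the size of the set, the second-moment problem is APX-hard \cite{BKK20}.

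\paragraph{Mixture models}
Isotropic PCA, due to Brubaker and Vempala \cite{BV08}, is affine invariant and runs in polynomial time. It needs the within-component variance to be at most about $k^{-3}$ of the total throughout the span of the means, which makes every component about $k^{3/2}$-exposed. Weaker separation can be handled in time $d^{\poly(k)}$ \cite{BK20,DHKK20}. For a shared covariance there are algorithms whose dependence on the dimension is $d^{O(\log k)}$ \cite{BS23,ABBKS24}. For identity covariances, polylogarithmic separation suffices in polynomial time \cite{LL22}.

\paragraph{Borrowed ideas}
Our filter is the one of \cite{DKKLMS16}, run with pseudoexpectations as in \cite{KS17a}. Updating a distribution until no test separates it from a target, with entropy as the potential, is the method of boosting and of \cite{TTV09}. Simulating advice about an unknown cluster by guessing appears in \cite{BHI02}. Gaussian exponential tilts come from stochastic localization \cite{Eld13}. Pseudodistributions are reweighted to reduce a variance in \cite{BKS17,RY20}; we reweight the data instead.

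\subsection{Organization}
Section~\ref{sec:tech} outlines the argument and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:systems} defines moment systems, and Section~\ref{sec:main} solves them. Sections~\ref{sec:round} and~\ref{sec:mix} prove Theorems~\ref{thm:subset} and~\ref{thm:mix-intro}. Appendix~\ref{sec:toolkit} proves the standard SoS facts we use.

\section{Techniques}\label{sec:tech}

\subsection{Learning from an infeasible program}
Let $w^*$ be the uniform distribution on an unknown solution. We maintain a distribution $w$ on the data, initially uniform, so that $\KL(w^*\|w)\le\log(1/\alpha)$. In each round we compute a robust mean and covariance of $w$, substitute them into the system, and try to solve the resulting convex program.

If the program is infeasible, its dual is a constant number of pseudoexpectations $T$ in the variables $u$. One of them sees that our mean or covariance differs from that of $w^*$. We turn it into a map $\psi$ from the data to the unit ball of a Hilbert space, such that the averages of $\psi$ under $w$ and $w^*$ are a constant distance apart. Tilting $w$ by a random linear function of $\psi$ then lowers $\KL(w^*\|w)$ by a constant, with constant probability. This can happen only $O(\log(1/\alpha))$ times in a row, so a run succeeds with probability $\alpha^{O(1)}$.

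\subsection{From pseudoexpectations to Hilbert spaces}
The difficulty is the construction of $\psi$. A pseudoexpectation of degree two is a mixture of directions and defines a Euclidean norm. For $t\ge4$ neither is true. The error in the mean is measured by $T(\ip{\delta,u}^t)^{1/t}$, which behaves like an $L_t$ norm. It can be large even though a typical direction drawn from the second moments of $T$ sees nothing.

We use the Hilbert space that $T$ does provide, namely the forms of degree $t/2$ with inner product $T(pp')$. We embed a point $x$ in it as $\ip{x,u}^{t/2}$, and also as $\ip{x,u}^j\ip{Z,u}^{t/2-j}$ for $j=1,2$, where $Z$ is a random data point. Informally, the second kind of embedding detects errors in directions where $w$ has substantial spread, and the first detects errors in the remaining directions. Lemma~\ref{lem:match} makes this precise without assuming that $T$ has any directions.

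\subsection{Working without a scale}
When the covariance is unknown, $w$ may be far from every hypercontractive distribution, and then it has no robust covariance. A filter would keep removing points while its covariance estimate collapses. Each step might remove very little mass, and we cannot afford to guess which step went wrong.

However, the covariance estimates essentially only shrink. So the pseudoexpectations from all the steps can be averaged into one that is correctly normalized at the end. Either this average shows that $w^*$ is much wider than $w$, or the filter removed much less of $w^*$ than of $w$. Both outcomes give a map $\psi$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $t\ge4$ is a power of two and $h=t/2$. We identify a symmetric matrix with its quadratic form in $u$, and write $p\preceq p'$ if $p'-p$ is a sum of squares. A \emph{weighting} $v$ is a probability vector on $[n]$. We write $\E_v$ for expectation over $X=X_i$ with $i\sim v$, and set
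\[
\mu_v=\E_vX,\qquad \Sigma_v=\E_v\ip{X-\mu_v,u}^2,\qquad M_v=\E_v\ip{X-\mu_v,u}^t,\qquad q_v=\Sigma_v+B .
\]

A \emph{pseudoexpectation} is a linear functional $T$ on forms of degree $t$ that is nonnegative on squares. We do not normalize it. For a positive definite quadratic $q$, let $\cP(q)$ be the set of pseudoexpectations with $T(q^h)\le1$. For a linear form $\ell$, a vector $x$ and a quadratic form $p$, put
\[
\|\ell\|_T=T(\ell^t)^{1/t},\qquad \|x\|_T=\|\ip{x,u}\|_T,\qquad \|p\|_T=T(p^h)^{1/h}.
\]
Let $H_T$ be the Hilbert space of forms of degree $h$ with inner product $T(pp')$, modulo null vectors.

\begin{fact}[Duality]\label{fact:dual}
If the coefficient tensor of a degree-$t$ form $F$ has Frobenius norm at most $\theta$, then $\pm F\preceq\theta\|u\|^t$. The set $\cP(q)$ is compact, and $T(q^h)>0$ for $T\ne0$. We have $F\succeq0$ if and only if $T(F)\ge0$ for all $T$ with $T(q^h)=1$.
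\end{fact}

\begin{fact}[Binary forms and Jensen]\label{fact:binary}
Let $F$ be a binary form, and let $p,p'$ be forms of equal degree. Then $F(p,p')\succeq0$ if $F\ge0$ on $\R^2$, or if $F\ge0$ on $\R_{\ge0}^2$ and $p,p'\succeq0$. For a random form $p$ and an integer $a\ge1$, we have $(\E p)^a\preceq\E p^a$ if $a$ is even or if always $p\succeq0$.
\end{fact}

\begin{fact}[H\"older]\label{fact:holder}
The maps $\|\cdot\|_T$ are seminorms. For linear forms $\ell_i$ and quadratic forms $p_i$,
\[
|T(\ell_1\cdots\ell_t)|\le\prod_i\|\ell_i\|_T,\qquad |T(p_1\cdots p_h)|\le\prod_i\|p_i\|_T,\qquad \|\ell_1\ell_2\|_T\le\|\ell_1\|_T\|\ell_2\|_T .
\]
If $0\preceq p_1\preceq p_2$, then $p_1^h\preceq p_2^h$.
\end{fact}

\begin{remark}[Numerical accuracy]
As is customary in this area, we analyze the algorithm as if convex programs were solved exactly. Since $B$ is positive definite, every region we optimize over has radius at most exponential in the input size, and the ellipsoid method gives exponentially small error. The algorithm's two comparisons need only be correct up to a factor of two, after adjusting constants. The input size includes the bit length of $B$.
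\end{remark}

\section{Capturing structure with moment constraints}\label{sec:systems}

\begin{definition}
A \emph{moment constraint} is a form $f(z,s,b)$ of degree $h$ in three variables whose coefficients have absolute values summing to at most $1$. A weighting $v$ \emph{satisfies $f$ with slack $\eta$} if
\[
\E_v f\big(\ip{X-\mu_v,u}^2,\ \Sigma_v,\ B\big)+\eta\,q_v^h\succeq0 .
\]
\end{definition}

For example, $(A,B)$-boundedness is the constraint $(As+b)^h-z^h$, suitably scaled, with slack $0$. The constraint $s^{h-3}(z^3-14s^3)$ bounds the sixth standardized moment from below. Scaling a constraint by a constant changes the slack by the same constant.

\section{Solving moment systems: algorithm and analysis}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
Let $C\ge1$ and $0<\eta<1$. Let $f_1,\dots,f_r$ be moment constraints, and let $\cK$ be a polytope of weightings given by linear inequalities. Suppose that some $w^*\in\cK$ has $\max_iw_i^*\le1/(\alpha n)$, satisfies every $f_j$ with slack $0$, and obeys
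\begin{equation}\label{eq:hyp}
M_{w^*}\preceq C^t q_{w^*}^h .
\end{equation}
Then a randomized algorithm finds, with probability $1-2^{-n}$, a weighting $v\in\cK$ that satisfies every $f_j$ with slack $\eta$. Its running time is $(2/\alpha)^E$ times a polynomial in $d^t$ and the input size, where $E=(2C)^{O(t^3)}\eta^{-2t}\log(r+2)$.
\end{theorem}

We write $\E_*$ for $\E_{w^*}$, and use the constants
\begin{gather*}
\rho=16(3C)^t,\qquad K_1=(3C\rho)^t,\qquad K_2=2^{3h+2}K_1,\qquad K_3=h(3C\rho+2)^t,\\
\beta=\frac{\eta}{2^{h+1}K_3},\qquad \eps=\frac{\beta^h}{6},\qquad \kappa=\frac{\eps^2}{32K_2}.
\end{gather*}
Note that $\beta\le1/2$, $\kappa\le1/\rho$, and $\kappa^{-2}=(2C)^{O(t^3)}\eta^{-2t}$.

\subsection{Algorithm}

Each round starts from a weighting $w$ with full support and uses three ingredients.

\paragraph{The filter}
Set $w^0=w$. At step $j$, let $\bar w^j$ be $w^j$ normalized to mass one, and let $\mu^j$ be its mean. Find $T_j\in\cP(q_{\bar w^j})$ maximizing $T_j(M_{\bar w^j})$. If the maximum is at most $K_2$, stop: the filter \emph{succeeds}. Otherwise set
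\[
s_j(i)=\|X_i-\mu^j\|_{T_j}^t,\qquad w_i^{j+1}=(1-\lambda_js_j(i))\,w_i^j ,
\]
where $\lambda_j$ is as large as possible subject to $w^{j+1}$ being nonnegative with mass at least $1-\kappa$. If the mass equals $1-\kappa$, stop: the filter \emph{fails}. Every other step sets a weight to zero, so there are at most $n$ steps.

In both cases let $\tw$ be the last weight vector, normalized, so that $w\ge(1-\kappa)\tw$. Write $\tmu,\tS,\tq$ for $\mu_{\tw},\Sigma_{\tw},q_{\tw}$, and let $\ell_x=\ip{x-\tmu,u}$. If the filter fails, also define
\[
\phi(i)=\text{the fraction of $w_i$ that was removed},\qquad \Lambda=\sum_j\lambda_j,\qquad \bar T=\frac1{2^h\Lambda}\sum_j\lambda_jT_j .
\]

\paragraph{The frozen program}
For a weighting $v$ and a pseudoexpectation $T$, define
\begin{align*}
G_1(v,T)&=\beta^{-t}\,\|\mu_v-\tmu\|_T^t, & G_2(v,T)&=\beta^{-t}\,\|\E_v\ell_X^2-\tS\|_T^h,\\
G_3(v,T)&=K_1^{-1}\,\E_v\|\ell_X\|_T^t, & G_{3+j}(v,T)&=-(K_3\beta)^{-1}\,T\big(\E_vf_j(\ell_X^2,\tS,B)\big).
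\end{align*}
Each is convex in $v$ and linear in $T$. The frozen program is
\begin{equation}\label{eq:frozen}
\min_{v\in\cK}\ \max\Big\{\sum_{\iota=1}^{r+3}G_\iota(v,T^\iota)\ :\ T^1,\dots,T^{r+3}\text{ pseudoexpectations},\ \sum_\iota T^\iota(\tq^h)\le1\Big\}.
\end{equation}
Both domains are compact and convex. So there is a saddle point, which convex programming finds.

\paragraph{The features}
A \emph{feature} is a map from the data points to the unit ball of a Hilbert space. Given $T$ and $j\in\{1,2,h\}$, let $Y_j(x)\in L^2(\tw;H_T)$ be the function $Z\mapsto\ell_x^j\,\ell_Z^{h-j}$. Define the features
\[
\psi_0^T(x)=\frac{\ell_x^h}{\max(\rho,\|\ell_x\|_T)^h}\in H_T,\qquad
\psi_j^T(x)=\frac{Y_j(x)}{\max(4K_2/\eps,\ \|Y_j(x)\|)} .
\]
The map $\phi$ is a real-valued feature.

\begin{alg}[\textsc{Solve}]
Let $w$ be uniform. Repeat the following $J=\lfloor640\kappa^{-2}\log(1/\alpha)\rfloor+1$ times.
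\begin{enumerate}
\item Run the filter on $w$.
\item If it fails, make the list of features $\phi,\psi_0^{\bar T}$.
\item If it succeeds, find a saddle point $(v,(T^\iota))$ of \eqref{eq:frozen}. If the value is at most $1$, output $v$ and halt. Otherwise list $\psi_0^T,\psi_1^T,\psi_2^T,\psi_h^T$ for each $T=T^\iota/T^\iota(\tq^h)$ with $T^\iota\ne0$.
\item Pick $\psi$ uniformly from the list, and a standard Gaussian vector $g$ in its Hilbert space. Multiply each $w_i$ by $\exp(\frac{\kappa}{160}\ip{g,\psi(X_i)})$ and renormalize.
\end{enumerate}
\end{alg}

\subsection{Proof of the main theorem}

Say that a feature $\psi$ \emph{separates} if $\|\E_*\psi-\E_w\psi\|\ge\kappa/2$. The theorem follows from three lemmas, proved below.

\begin{lemma}[Soundness]\label{lem:sound}
Any output of \textsc{Solve} satisfies every $f_j$ with slack $\eta$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:progress}
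In every round that does not halt, some feature on the list separates.
\end{lemma}

\begin{lemma}[Tilting]\label{lem:tilt}
If $\psi$ separates, then with probability at least $1/10$ over $g$, step 4 decreases $\KL(w^*\|w)$ by at least $\kappa^2/640$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The list has at most $4(r+3)$ features. So, whatever the history, each round either halts or decreases $\KL(w^*\|w)$ by $\kappa^2/640$ with probability at least $1/(40(r+3))$. The divergence is nonnegative and starts at no more than $\log(1/\alpha)$, so it cannot decrease in this way $J$ times. Hence \textsc{Solve} produces an output with probability at least $(40(r+3))^{-J}$. Every output is correct by Lemma~\ref{lem:sound}. Run \textsc{Solve} $n(40(r+3))^J$ times.
\end{proof}

\subsection{Freezing the mean and covariance}

From now on we drop the subscript from $\|\cdot\|_T$ when $T$ is clear. For $T\in\cP(\tq)$, Fact~\ref{fact:holder} gives $\|\tS\|\le1$ and $\|B\|\le1$.

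\begin{lemma}\label{lem:freeze}
Let $T\in\cP(\tq)$, and suppose $G_\iota(v,T)\le1$ for $\iota=1,2,3$. Then $\|\Sigma_v-\tS\|\le2\beta^2$, and for every moment constraint $f$,
\[
\Big|T\big(\E_vf(\ip{X-\mu_v,u}^2,\Sigma_v,B)\big)-T\big(\E_vf(\ell_X^2,\tS,B)\big)\Big|\le K_3\beta .
\]
\end{lemma}

\begin{proof}
We have $\|\mu_v-\tmu\|\le\beta$ and $\|\E_v\ell_X^2-\tS\|\le\beta^2$. The identity $\Sigma_v=\E_v\ell_X^2-\ip{\mu_v-\tmu,u}^2$ gives the first claim.

Fix $X$ and put $N=(\|\ell_X\|+2)^2$. The quadratics $\ip{X-\mu_v,u}^2$, $\ell_X^2$, $\Sigma_v$, $\tS$ and $B$ all have norm at most $N$. Also $\|\Sigma_v-\tS\|\le\beta N$, and
\[
\|\ip{X-\mu_v,u}^2-\ell_X^2\|\le\beta(2\|\ell_X\|+\beta)\le\beta N .
\]
In each monomial of $f$, replace the $h$ factors one at a time. By Fact~\ref{fact:holder}, its value under $T$ changes by at most $h\beta N^h$. Finally, $\E_vN^h\le(K_1^{1/t}+2)^t=K_3/h$ by Minkowski's inequality.
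\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $T(\tq^h)=1$. The value of \eqref{eq:frozen} is at most $1$, so placing $T$ in a single coordinate shows that $G_\iota(v,T)\le1$ for every $\iota$. By Lemma~\ref{lem:freeze}, $\|q_v\|\ge1-2\beta^2\ge1/2$, and
\[
T\big(\E_vf_j(\ip{X-\mu_v,u}^2,\Sigma_v,B)+\eta q_v^h\big)\ge-2K_3\beta+\eta2^{-h}=0 .
\]
Now apply Fact~\ref{fact:dual}.
\end{proof}

\subsection{Comparing scales}

The next lemma uses only the second moments of $\tw$, so it holds whether or not the filter succeeds.

\begin{lemma}\label{lem:scale}
If $T\in\cP(\tq)$ and $\psi_0^T$ does not separate, then $\E_*\|\ell_X\|^t\le K_1$.
\end{lemma}

\begin{proof}
Let $p=\E_*\ell_X^2=\Sigma_{w^*}+\ip{\mu_{w^*}-\tmu,u}^2$ and $R=\|p\|$. Then $\|\mu_{w^*}-\tmu\|\le\sqrt R$ and $\|q_{w^*}\|\le R+1$. By \eqref{eq:hyp} and Minkowski's inequality,
\begin{equation}\label{eq:scale}
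(\E_*\|\ell_X\|^t)^{1/t}\le\sqrt R+C\sqrt{R+1}\le3C\sqrt{\max(R,1)} .
\end{equation}
If $R\le\rho^2$ we are done. Assume $R>\rho^2$; we show that $\psi=\psi_0^T$ separates. Put $a=h/2$ and $\bar p=p/R$. Then $e=\bar p^{\,a}$ is a unit vector of $H_T$, and $0\le\ip{\psi(x),e}\le1$ for every $x$.

\emph{Under $w^*$.} Let $U=T(\ell_X^h\,e)$ and $V=\max(\rho,\|\ell_X\|)^h$, so that $0\le U\le V$ and $\ip{\psi(X),e}=U/V$. By Fact~\ref{fact:binary}, $\E_*\ell_X^h\succeq p^a$, and hence $\E_*U\ge R^a$. By \eqref{eq:scale}, $\E_*V^2\le\rho^t+(3C)^tR^h\le2(3C)^tR^h$. Cauchy--Schwarz gives
\[
R^h\le(\E_*U)^2\le\E_*[U/V]\cdot\E_*[UV]\le\E_*[U/V]\cdot\E_*V^2 .
\]
Therefore $\E_*\ip{\psi,e}\ge1/(2(3C)^t)=8/\rho$.

\emph{Under $\tw$.} For real $y,z\ge0$ we have
\[
y^az^a\le\rho^{-1}y^h+\rho\,yz^{h-1}.
\]
Indeed, either $z^a\le y^a/\rho$, or else $y^{a-1}\le\rho z^{a-1}$. Using Fact~\ref{fact:binary}, substitute $z=\bar p$ and $y=\ell_X^2/\max(\rho,\|\ell_X\|)^2$. This $y$ has norm at most $1$, and $y^a=\psi(X)$. We get
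\[
\ip{\psi(X),e}\le\rho^{-1}+\rho^{-1}\,T(\ell_X^2\,\bar p^{\,h-1}).
\]
Since $\E_{\tw}\ell_X^2=\tS$ and $T(\tS\,\bar p^{\,h-1})\le1$, it follows that $\E_{\tw}\ip{\psi,e}\le2/\rho$.

Thus $\E_w\ip{\psi,e}\le2/\rho+\kappa\le3/\rho$, and the gap is at least $5/\rho\ge\kappa/2$.
\end{proof}

\subsection{Comparing means and covariances}

\begin{lemma}\label{lem:match}
Suppose that the filter succeeds, $T\in\cP(\tq)$, and $\E_*\|\ell_X\|^t\le K_1$. If none of $\psi_1^T,\psi_2^T,\psi_h^T$ separates, then $G_1(w^*,T)\le1$ and $G_2(w^*,T)\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the truncation.} Because the filter succeeded, $\E_{\tw}\|\ell_X\|^t\le K_2$. By Fact~\ref{fact:holder} and the AM--GM inequality,
\[
\|Y_j(x)\|^2\le\tfrac jh\|\ell_x\|^t+(1-\tfrac jh)K_2 .
\]
So $\E\|Y_j\|^2\le K_2$ under both $\tw$ and $w^*$. With $L=4K_2/\eps$ we have $\|Y_j/L-\psi_j^T\|\le\|Y_j\|^2/L^2$. Also $\|\E_w\psi_j^T-\E_{\tw}\psi_j^T\|\le2\kappa$. If $\|\E_*Y_j-\E_{\tw}Y_j\|>\eps$, then
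\[
\|\E_*\psi_j^T-\E_w\psi_j^T\|\ge\frac\eps L-\frac{2K_2}{L^2}-2\kappa=2\kappa ,
\]
contrary to hypothesis. Writing $D_j=\E_*\ell_X^j-\E_{\tw}\ell_X^j$, we conclude that
\begin{equation}\label{eq:weak}
\E_{Z\sim\tw}\,T\big(D_j^2\,\ell_Z^{t-2j}\big)\le\eps^2\qquad\text{for }j\in\{1,2,h\}.
\end{equation}

\emph{Step 2: from Hilbert norms to $\|\cdot\|_T$.} Fix $j\in\{1,2\}$, and let $D=D_j$ and $a=h/j$. Since $G_j(w^*,T)=\beta^{-t}T(D^{2a})$ and $\beta^t=36\eps^2$, we must show that $T(D^{2a})\le36\eps^2$. If $a=1$, this follows from \eqref{eq:weak}. Otherwise $a$ is even.

Let $P_*=\E_*\ell_X^h$ and $\tilde P=\E_{\tw}\ell_X^h$, so that $P_*-\tilde P=D_h$. We claim that
\[
D^a\preceq P_*+\tilde P .
\]
For $j=1$ we have $D=\E_*\ell_X$, and the claim follows from Jensen's inequality in Fact~\ref{fact:binary}. For $j=2$, first use $(y-z)^a\le y^a+z^a$ on $\R^2_{\ge0}$, and then apply Jensen's inequality to each term.

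Multiply the claim by the square $D^a$. By Cauchy--Schwarz in $H_T$ and \eqref{eq:weak} for $j=h$,
\begin{equation}\label{eq:match}
T(D^{2a})\le2\,T(D^a\tilde P)+T(D^aD_h)\le2\,T(D^a\tilde P)+\eps\,T(D^{2a})^{1/2}.
\end{equation}
For all real $y,z$ we have
\[
y^az^a\le\tfrac14y^{2a}+4y^2z^{2a-2},
\]
since either $z^a\le y^a/4$ or $y^{a-2}\le4z^{a-2}$. Substitute $y=D$ and $z=\ell_Z^j$, average over $Z\sim\tw$, and use \eqref{eq:weak}. This gives $T(D^a\tilde P)\le\frac14T(D^{2a})+4\eps^2$.

So $x=T(D^{2a})^{1/2}$ satisfies $x^2\le\frac12x^2+8\eps^2+\eps x$ by \eqref{eq:match}. Hence $x\le(1+\sqrt{17})\eps\le6\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}

\begin{proof}
\emph{Suppose the filter fails.} For every step $j$ we have $\tw\le2\bar w^j$, and therefore
\[
\tS+\ip{\tmu-\mu^j,u}^2=\E_{\tw}\ip{X-\mu^j,u}^2\preceq2\Sigma_{\bar w^j}.
\]
Hence $\|\tq\|_{T_j}\le2$ and $\|\tmu-\mu^j\|_{T_j}^2\le2$. The first bound shows that $\bar T\in\cP(\tq)$.

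If $\psi_0^{\bar T}$ separates we are done. Otherwise $\E_*\|\ell_X\|_{\bar T}^t\le K_1$ by Lemma~\ref{lem:scale}. Step $j$ removes mass at least $\lambda_jK_2/2$, and the total removed is $\kappa$, so $\Lambda\le2\kappa/K_2$. Since $\phi\le\sum_j\lambda_js_j$,
\[
\E_*\phi\le\sum_j\lambda_j\,2^{t-1}\big(\E_*\|\ell_X\|_{T_j}^t+2^h\big)\le2^{t-1}\cdot2^h\Lambda\,(K_1+1)\le2^{3h}K_1\Lambda\le\frac\kappa2 .
\]
But $\E_w\phi=\kappa$, so $\phi$ separates.

\emph{Suppose the filter succeeds and \eqref{eq:frozen} has value above $1$.} Since $w^*\in\cK$, the saddle point satisfies
\[
\sum_\iota G_\iota(w^*,T^\iota)>1\ge\sum_\iota T^\iota(\tq^h).
\]
So there is an $\iota$ with $T^\iota\ne0$ for which $T=T^\iota/T^\iota(\tq^h)$ has $G_\iota(w^*,T)>1$.

Suppose that none of the four features of $T$ separates. Lemma~\ref{lem:scale} gives $G_3(w^*,T)\le1$. Lemma~\ref{lem:match} then gives $G_1(w^*,T),G_2(w^*,T)\le1$. Since $w^*$ satisfies each $f_j$ with slack $0$, Lemma~\ref{lem:freeze} gives $G_{3+j}(w^*,T)\le1$. This is a contradiction.
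\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}

\begin{proof}
Let $\lambda=\kappa/160$. The decrease in $\KL(w^*\|w)$ is exactly $U-W$, where
\[
U=\lambda\ip{g,\E_*\psi-\E_w\psi},\qquad W=\log\E_w\exp\big(\lambda\ip{g,\psi-\E_w\psi}\big)\ge0 .
\]
The variable $U$ is a centered Gaussian with standard deviation at least $\lambda\kappa/2$. So $U\ge\lambda\kappa/2$ with probability more than $0.15$.

Since $\|\psi-\E_w\psi\|\le2$, concavity of the logarithm gives $\E_gW\le2\lambda^2$. By Markov's inequality, $W\le40\lambda^2$ with probability at least $0.95$. When both events hold, $U-W\ge\lambda\kappa/2-40\lambda^2=\kappa^2/640$.
\end{proof}

\begin{remark}[Other certificates]
The algorithm only optimizes over pseudoexpectations, adds them and rescales them. So Theorem~\ref{thm:main} holds for any closed convex subcone of pseudoexpectations over which we can optimize, with the constraints read in the dual order. This covers certificates of higher degree. Given an oracle for maximizing forms of degree $t$ on the sphere, it also covers moment bounds with no certificate.
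\end{remark}

\section{Structured subsets: rounding}\label{sec:round}

We extend the term $(A,B)$-bounded to weightings, and write $R_v=A\Sigma_v+B$.

\begin{lemma}[Trimming]\label{lem:trim}
Suppose $v$ is $(A,B)$-bounded and $v=(1-\theta)v'+\theta v''$ for weightings $v',v''$, where $0<\theta\le1/2$ and $7A\sqrt\theta<1$. Then $v'$ is $(\omega A,\omega B)$-bounded for $\omega=(1+4\sqrt\theta)^2/(1-7A\sqrt\theta)$.
\end{lemma}

\begin{proof}
Translate so that $\mu_v=0$, and let $T(R_v^h)=1$. Then $\E_v\|X\|^t\le1$, so $\E_{v'}\|X\|^t\le1/(1-\theta)$ and $\E_{v''}\|X\|^t\le1/\theta$. Since $\mu_{v'}=-\frac{\theta}{1-\theta}\mu_{v''}$, we have $\|\mu_{v'}\|\le2\sqrt\theta$. Therefore
\[
T(M_{v'})^{1/t}\le(1-\theta)^{-1/t}+2\sqrt\theta\le1+4\sqrt\theta .
\]
Next,
\[
\Sigma_v-\Sigma_{v'}=\theta\,\E_{v''}\ip{X,u}^2-\theta\,\E_{v'}\ip{X,u}^2+\ip{\mu_{v'},u}^2
\]
has norm at most $\theta^{1-2/t}+2\theta+4\theta\le7\sqrt\theta$. So $\|R_{v'}\|\ge1-7A\sqrt\theta$, which gives $T(M_{v'})\le\omega^hT(R_{v'}^h)$. Apply Fact~\ref{fact:dual}.
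\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Let $m=\alpha n$. Apply Theorem~\ref{thm:main} with $C=\max(1,\sqrt A)$, the polytope $\cK=\{v:\max_iv_i\le1/m\}$, and a multiple of the constraint $(As+b)^h-z^h$. For any $\eta'>0$ we choose, it returns $v$ with $M_v\preceq R_v^h+\eta'q_v^h$. By Facts~\ref{fact:binary} and~\ref{fact:holder},
\[
q_v^h\preceq2^h(\Sigma_v^h+B^h)\preceq2^h(M_v+R_v^h).
\]
So $(1-2^h\eta')M_v\preceq(1+2^h\eta')R_v^h$. Taking $\eta'=2^{-h}\eta/10$ makes $v$ bounded with parameters $(1+\eta/3)A$ and $(1+\eta/3)B$.

For later use, fix any set $U\subseteq[n]$. Consider the polytope of vectors in $[0,1/m]^n$ that have the same moments of degree at most $t$ as $v$ and the same mass on $U$. Replace $v$ by a vertex of this polytope. This changes neither $\Sigma_v$ nor $M_v$, and it leaves at most $N_0=\binom{d+t}t+1$ coordinates strictly between $0$ and $1/m$. Output $S=\{i:v_i=1/m\}$. Then
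\begin{equation}\label{eq:size}
m-N_0\le|S|\le m,\qquad |S\cap U|\ge m\,v(U)-N_0 .
\end{equation}
Apply Lemma~\ref{lem:trim} with $v'$ uniform on $S$ and $\theta=1-|S|/m\le N_0/m$ (if $\theta=0$ there is nothing to prove). Our lower bound on $m$ gives $\omega\le1+\eta/3$.
\end{proof}

\begin{corollary}[Covering a mixture without separation]\label{cor:cover}
In the setting of Theorem~\ref{thm:subset}, suppose the points can be partitioned into $(A,B)$-bounded sets of size at least $\alpha n$. Let $\xi\in(0,1)$ satisfy $\xi\alpha n\ge2N_0$. Then, within the same time bound, we can find at most $\lceil2\alpha^{-1}\log(1/\xi)\rceil$ sets, each as in Theorem~\ref{thm:subset}, that cover all but $\xi n$ points.
\end{corollary}

\begin{proof}
Let $U$ be the set of uncovered points, and suppose $|U|>\xi n$. Some part of the partition has at least a $|U|/n$ fraction of its points in $U$. So we may add the inequality $v(U)\ge|U|/n$ to $\cK$. By \eqref{eq:size}, the resulting set covers at least $\alpha|U|-N_0\ge\alpha|U|/2$ new points. Repeat.
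\end{proof}

\section{Mixture models: algorithm and analysis}\label{sec:mix}

\begin{theorem}\label{thm:mix}
For every power of two $t\ge8$ and every $\xi>0$ there are constants $c,C'>0$ such that the following holds. Consider a uniform mixture of $k\ge2$ Gaussians in $\R^d$ whose covariances are at least $B=2^{-b}\,\mathrm{Id}$ and whose components are all $\Delta$-exposed, with
\[
\Delta\ge C'k^{1/t}\sqrt{\log k}.
\]
We are given $n\ge C'(dk)^{O(t)}$ points. At most $cn/k$ of them were added by an adversary, and the rest are independent samples. Let $I_j$ be the set of samples from component $j$. Then, in time $k^{C'}$ times a polynomial in $b$ and the input size, we can with probability $0.9$ find sets $S_1,\dots,S_k$ such that, after relabeling, $|S_j\triangle I_j|\le\xi n/k$ for all $j$.
\end{theorem}

Theorem~\ref{thm:mix-intro} follows by taking $t>1/\gamma$. The parameter $b$ only controls numerical precision.

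\subsection{Algorithm and deterministic conditions}

Let $g_t=(t-1)!!$ and $m=(1-2c)n/k$, where $c\le1/100$ is chosen below. We use suitable multiples of the three constraints
\[
2g_ts^h-z^h,\qquad s^{h-2}(3.1s^2-z^2),\qquad s^{h-3}(z^3-14.9s^3).
\]
We choose $\eta$ so that, before scaling, each is satisfied with slack $0.1\cdot2^{-h}$. Call a weighting \emph{admissible} if it satisfies the three constraints with this slack and $\max_iv_i\le1/m$.

The algorithm repeats the following $k$ times. Using Theorem~\ref{thm:main}, find an admissible $v$ that puts mass at most $1/2$ on the union of the sets output so far. Then output $S=\{i:v_i\ge1/(2m)\}$.

Let $a_j$ be the affine function that exposes component $j$. Call a sample \emph{$j$-atypical} if its value under $a_j$ is more than $L-1$ away from the mean of $a_j$ under its own component. For a suitable $L=O(\sqrt{\log(k/c)})$, the following conditions hold with probability $0.99$.
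\begin{itemize}
\item[(D1)] For every $j$, $m\le|I_j|\le(1+c)n/k$.
\item[(D2)] For every $j$, at most $cm/k$ samples are $j$-atypical.
\item[(D3)] For every $j$, the uniform weighting on $I_j$ satisfies the three constraints with slack $0$.
\end{itemize}
Conditions (D1) and (D2) follow from Chernoff bounds, Gaussian tails and Markov's inequality. Condition (D3) is affine invariant, so we may take the component to be $\cN(0,\mathrm{Id})$. With population moments, the three forms equal $g_t\|u\|^t$, $0.1\|u\|^t$ and $0.1\|u\|^t$. By Chebyshev's inequality, with $C'(dk)^{O(t)}$ samples the coefficient tensor of each empirical form is within $0.1$ of its population value in Frobenius norm. Fact~\ref{fact:dual} then gives (D3). The first constraint implies \eqref{eq:hyp} with $C^t=2g_t$.

\subsection{Identifiability}

\begin{lemma}\label{lem:twopoint}
There is $\eps_0=\eps_0(t)\in(0,1)$ with the following property. If a real random variable $y$ has
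\[
\E y=0,\quad \E y^2=1,\quad \E y^4\le3.2,\quad \E y^6\ge14.8,\quad \E y^t\le3g_t,
\]
then no union of two intervals of length at most $\eps_0$ has probability at least $1-\eps_0$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\eps_0\to0$. Since $t\ge8$, a subsequence converges weakly, together with its first six moments, to a law supported on two points. A two-point variable with mean $0$ and variance $1$ satisfies $y^2=\nu y+1$, where $\nu=\E y^3$. Hence $\E y^4=\nu^2+1$ and $\E y^6=\nu^4+3\nu^2+1$. So $\nu^2\le2.2$ and $\E y^6\le12.44$, a contradiction.
\end{proof}

Fix $c=\min(1/100,\ \eps_0/3,\ \xi/22)$.

\begin{lemma}\label{lem:ident}
Under (D1) and (D2), for every admissible $v$ there is a $j$ such that $v(\bigcup_{i\ne j}I_i)\le2c/k$ and $v(I_j)\ge1-4c$.
\end{lemma}

\begin{proof}
The outliers carry mass at most $2c$, so some $j$ has $v(I_j)\ge(1-2c)/k$. The $j$-atypical samples carry mass at most $c/k$. The function $a_j$ maps the other samples of $I_j$ into an interval $J_1$ of length $2L$ centered at a point at least $\Delta$. It maps all remaining samples into $J_0=[-L,L]$. Under $v$, then, $J_1$ has mass at least $1/(2k)$, and $J_0\cup J_1$ has mass at least $1-3c\ge1-\eps_0$.

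Let $\sigma^2$ be the variance of $a_j$ under $v$. Evaluate the three constraints at the linear part $u_j$ of $a_j$. Since $B(u_j)\le1$, the slack term is at most $0.1\max(\sigma,1)^t$. If $\sigma\ge1$, the standardization of $a_j$ satisfies the hypotheses of Lemma~\ref{lem:twopoint}, so $2L/\sigma>\eps_0$. In every case $\max(\sigma,1)\le2L/\eps_0$, and the $t$-th central moment of $a_j$ is at most $3g_t(2L/\eps_0)^t$.

One of $J_0,J_1$ lies at distance at least $\Delta/2-L\ge\Delta/4$ from the mean of $a_j$. By Markov's inequality, its mass is at most $3g_t\big(8L/(\eps_0\Delta)\big)^t$, which is at most $c/k$ for large enough $C'$. This interval cannot be $J_1$, so it is $J_0$. The other components therefore carry mass at most $c/k+c/k$, and $v(I_j)\ge1-2c-2c/k\ge1-4c$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Assume (D1)--(D3). Let $v$ and $j$ be as in Lemma~\ref{lem:ident}, and let $S=\{i:v_i\ge1/(2m)\}$. Then $|S\setminus I_j|\le8cm$, and $S$ contains at most $4cm/k$ samples from other components. Also
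\[
1-4c\le v(I_j)\le\frac{|I_j|-\frac12|I_j\setminus S|}{m},
\]
which by (D1) gives $|I_j\setminus S|\le14cn/k$. Hence $|S\triangle I_j|\le22cn/k\le\xi n/k$.

It remains to check that every iteration finds a new component. A component $I_{j'}$ that has not been found meets the earlier sets in at most $4cm\le|I_{j'}|/2$ points. Its uniform weighting is therefore a valid $w^*$ for Theorem~\ref{thm:main} with $\alpha=m/n$, and the call returns some $v$. If this $v$ were concentrated on a component already found, it would give the corresponding earlier set mass at least $1-4c-14cn/(km)>1/2$. The linear constraint forbids this.
\end{proof}

\appendix
\section{Standard facts about sums of squares}\label{sec:toolkit}

\begin{proof}[Proof of Fact~\ref{fact:dual}]
Write $F=\ip{u^{\otimes h},Q\,u^{\otimes h}}$, where $Q$ is the symmetric flattening of the coefficient tensor. Then $\theta\,\mathrm{Id}\pm Q$ is positive semidefinite, which proves the first claim. Since $q^h$ dominates a positive multiple of $\|u\|^t$, every $|T(F)|$ is at most a multiple of $T(q^h)$. This gives the second claim. The third follows by separation, because the cone of sums of squares is closed.
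\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:binary}]
A binary form that is nonnegative on $\R^2$ is a sum of squares. By the classical description of polynomials nonnegative on a half-line, a binary form that is nonnegative on $\R_{\ge0}^2$ equals $\sigma_0+yz\sigma_1$ or $y\sigma_0+z\sigma_1$, with $\sigma_0,\sigma_1$ sums of squares. Substitute $p,p'$, and use that sums of squares are closed under sums and products. For Jensen's inequality, apply this to $y^a-z^a-az^{a-1}(y-z)$ at $(p,\E p)$ and take expectations.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:holder}]
Let $a\ge2$ be a power of two. Induction on $a$, using $\pm2yz\preceq y^2+z^2$, gives $\pm p_1\cdots p_a\preceq\frac1a\sum_ip_i^a$ for forms of equal degree. Apply $T$ and optimize over rescalings of the $p_i$ to get the first two inequalities. The third is a special case of the first. The triangle inequality follows by expanding $T((p+p')^a)$ and bounding each term. Finally, $p_2^h-p_1^h=(p_2-p_1)\sum_{i<h}p_1^ip_2^{h-1-i}$.
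\end{proof}

\end{document}
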